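\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\step}[1]{\medskip\noindent\textbf{(#1)}}

\title{On the Coalition Structures That Guarantee Equilibrium\\ in Resource Selection Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a resource selection game (RSG) each agent picks one resource and pays a cost that strictly increases with its load. We ask which families of viable coalitions guarantee a Nash equilibrium at which no viable coalition has a Pareto-improving deviation. Earlier work answered this for a few particular families. We call a coalition structure \emph{safe} if the guarantee persists when agents are duplicated or removed, and we characterize safety. For general RSGs, a structure is safe if and only if the agents can be arranged in a forest so that every viable coalition consists of an agent and all its superiors. A greedy algorithm then finds an equilibrium. For two identical resources, the safe structures are exactly the balanced hypergraphs. For two arbitrary resources, they are the balanced hypergraphs that avoid a parity obstruction. For any number of identical resources, balancedness is necessary, and it is sufficient outside a set of exceptional resources no larger than the number of agent types. Whether these exceptions can always be avoided is left open.
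\end{abstract}

\section{Introduction}

Whether a game has an equilibrium depends on who can deviate together. In a resource selection game (RSG) a Nash equilibrium always exists. If every coalition may take a deviation that helps some member and hurts none, then three agents and two identical resources already leave no stable outcome \cite{FT}. Between these extremes one fixes a \emph{coalition structure}, that is, a family of viable coalitions, and asks for stability against its members.

This question has so far been studied one kind of structure at a time. Feldman and Tennenholtz \cite{FT} considered partitions of the agents. Anshelevich, Caskurlu and Hate \cite{ACH} proved that every RSG has a Nash equilibrium that is stable against a given partition. They conjectured that existence extends to \emph{laminar} structures, in which any two coalitions are disjoint or nested. Caskurlu, Ekici and Kizilkaya \cite{CEK} refuted the conjecture and proved it for two resources. They also showed that \emph{contiguous} structures (intervals of a line) guarantee existence for identical resources, and that \emph{centralized} structures (discs in the plane) do not.\footnote{The same authors study computational questions in \cite{CEK2}, and identical resources with restricted access in \cite{CEK3}. Hoefer et al.\ \cite{HPPSV} obtain existence for overlapping coalitions under a different notion, in which deviators may not hurt their neighbors.}

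Our goal is to find the exact boundary. For a fixed population, existence can be an accident of numbers. For instance, with two identical resources and an even number of agents, every structure admits an equilibrium. The positive results above are not of this kind: their domains are closed under removing an agent, and under adding an agent who belongs to the same coalitions as an existing one. We call a structure \emph{safe} if a Nash equilibrium that is stable against it exists however often these two operations are applied. The safe structures form the largest closed domain on which existence holds.

Three conditions turn out to decide safety.

\begin{itemize}
\item[-] \textbf{Co-laminar structures:} The agents form a hierarchy, and each viable coalition is a chain of command, consisting of an agent and all its superiors. Such coalitions may cross. An example is $\{1,2\},\{1,3\},\{1,4\}$, which is not even contiguous.

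\item[-] \textbf{Balanced structures:} There is no odd cycle of agents in which each two neighbors share a coalition that excludes the rest of the cycle. This is Berge's notion of a balanced hypergraph \cite{Berge}.

\item[-] \textbf{Conflict-free structures:} No population drawn from the structure can be divided by viable coalitions both into pairs and into groups of size at least two, one of which has odd size.
\end{itemize}

Characterizations of this type are known for the core, notably those of Kaneko and Wooders \cite{KW} and of Boros, Gurvich and Vasin \cite{BGV}. There a coalition's possibilities do not depend on the current choices of outsiders. In an RSG they do, and the answer is different. \textbf{We prove the following:}

\begin{itemize}
\item[-] In Section~\ref{sec:general}, we show that a structure is safe for general RSGs if and only if it is co-laminar (Theorem~\ref{thm:main}). This is our main result. Co-laminarity is laminarity with the roles of agents and coalitions exchanged, so the conjecture of \cite{ACH} becomes true, and best possible, once it is transposed. The existence theorem of \cite{ACH} is a special case.

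\item[-] In Section~\ref{sec:identical}, we show that a structure is safe for two identical resources, or for at most three, if and only if it is balanced (Corollary~\ref{cor:twoidentical}).

\item[-] In the same section we treat $m$ identical resources. For a balanced structure with $k$ agent types, some Nash equilibrium is stable outside at most $k$ resources. For every other structure, $\Omega(m)$ exceptional resources can be needed (Theorems~\ref{thm:odd} and~\ref{thm:large}). No exceptions are needed when the coalitions are directed paths in an oriented tree (Theorem~\ref{thm:tree}).

\item[-] In Section~\ref{sec:two}, we show that a structure is safe for two arbitrary resources if and only if it is balanced and conflict-free (Theorem~\ref{thm:two}).
\end{itemize}

Table~\ref{tab} compares these results with the earlier ones in the four settings of \cite{CEK}. Three settings are resolved exactly. In the remaining one, we do not know whether every balanced structure is safe for four or more identical resources.

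\begin{table}[h]
\centering\small
\begin{tabular}{||l||c|c||}\hline
Resources & Existence known for & Safe structures\\ \hline
general & partitions \cite{ACH} & exactly the co-laminar ones\\ \hline
two & laminar \cite{CEK} & exactly the balanced, conflict-free ones\\ \hline
identical & contiguous \cite{CEK} & only balanced ones$^{*}$\\ \hline
two identical & contiguous \cite{CEK} & exactly the balanced ones\\ \hline
\multicolumn{3}{||c||}{\footnotesize $^{*}$With $k$ agent types, balancedness suffices up to $k$ exceptional resources.}\\ \hline
\end{tabular}
\caption{Earlier Guarantees and the Characterizations}
\label{tab}
\end{table}

\section{The Equilibrium Notion and the Coalition Structures}

Let $N$ be a finite set of agents in a strategic form game. A \emph{coalition} is a non-empty subset of $N$, and a \emph{coalition structure} $C$ is a set of coalitions, called \emph{viable}. A joint change of strategies by a coalition is a \emph{profitable deviation} if no member's cost increases and some member's cost decreases. A strategy profile is \emph{$C$-stable} if no viable coalition has a profitable deviation. A \emph{$C$-equilibrium} is a $C$-stable pure Nash equilibrium.

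Let $N'$ be a finite non-empty set and let $\phi:N'\to N$ be any map. The structure
\[
C'=\{\phi^{-1}(c): c\in C\}\setminus\{\emptyset\}
\]
on $N'$ is an \emph{expansion} of $C$. Thus the elements of $N$ serve as \emph{types}, and each type is given any number of agents, possibly none. Restricting $C$ to a subset of the agents is an expansion, and an expansion of an expansion is an expansion.

We call $C$ \emph{safe} for a class of games if, for every expansion $C'$ of $C$, every game in the class with agent set $N'$ has a $C'$-equilibrium.\footnote{Individual deviations are covered by the Nash requirement, so singletons need not be listed in $C$. Listing $\{u\}$ means that all agents of type $u$ can deviate together.} We use four kinds of structures.

\begin{itemize}
\item[-] \textbf{Co-laminar:} A \emph{fork} consists of two agents $u,v$ and three viable coalitions whose intersections with $\{u,v\}$ are $\{u,v\}$, $\{u\}$ and $\{v\}$. A structure is \emph{co-laminar} if it has no fork. Equivalently, the sets $C(u)=\{c\in C:u\in c\}$, $u\in N$, form a laminar family.

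\item[-] \textbf{Balanced:} An \emph{odd cycle} consists of distinct agents $v_1,\dots,v_d$, with $d\ge3$ odd, and viable coalitions $c_1,\dots,c_d$ such that $c_s\cap\{v_1,\dots,v_d\}=\{v_s,v_{s+1}\}$ for all $s$, indices taken modulo $d$. A structure is \emph{balanced} if it has no odd cycle.

\item[-] \textbf{Conflict-free:} A structure is a \emph{parity conflict} if it includes two partitions of its agent set: one into pairs, and one into coalitions of size at least two that are not all of even size. A structure is \emph{conflict-free} if none of its expansions is a parity conflict.

\item[-] \textbf{Tree-contiguous:} The agents are the arcs of an arbitrarily oriented tree, and every viable coalition is a directed path. Contiguous structures are the case in which the tree is itself a directed path.
\end{itemize}

The following theorem, proved in Appendix~A, collects the facts that we need about these notions.

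\begin{theorem}\label{thm:structures}
Each of the four domains above is closed under expansions. Moreover, $C$ is co-laminar if and only if there is a rooted forest on $N$ in which every viable coalition consists of an agent and all its ancestors.
\end{theorem}

\section{Resource Selection Games}

An RSG has a set $N$ of $n$ agents and a set $M$ of $m$ resources. Each resource $i$ has a strictly increasing cost function $f_i$ with $f_i(0)=0$. Every agent selects one resource. An \emph{allocation} $a$ lists the set $a_i$ of agents on each resource $i$, and these agents pay $f_i(|a_i|)$ each. We call $|a_i|$ the \emph{load} of $i$.

Following \cite{CEK}, let $\alpha=\min_a\max_i f_i(|a_i|)$. The \emph{quota} $q_i$ is the largest load at which the cost of $i$ is at most $\alpha$. Resource $i$ is of \emph{type 1} if $f_i(q_i)=\alpha$, and of \emph{type 2} otherwise. We write $T_1$ and $T_2$ for these two sets, and $\beta_i=f_i(q_i-1)$ for $i\in T_1$.

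\begin{theorem}[due to Anshelevich et al.\ \cite{ACH}]\label{thm:nash}
Every RSG has a Nash equilibrium. An allocation is a Nash equilibrium if and only if each $i\in T_2$ has load $q_i$, each $i\in T_1$ has load $q_i$ or $q_i-1$, and some $i\in T_1$ has load $q_i$.
\end{theorem}

At a Nash equilibrium we call a type 1 resource \emph{high} if its load is $q_i$, and \emph{low} if its load is $q_i-1$. Unlike \cite{CEK}, we count type 2 resources as neither. The number of high resources is always
\begin{equation}\label{eq:h}
h=n-\sum_{i\in T_1}(q_i-1)-\sum_{i\in T_2}q_i,\qquad\text{where }1\le h\le|T_1|.
\end{equation}

For $E\subseteq M$, a deviation \emph{avoids} $E$ if it leaves $a_i$ unchanged for all $i\in E$. An allocation is \emph{$C$-stable outside $E$} if no viable coalition has a profitable deviation that avoids $E$.

Stability can often be checked on pairs of resources. Tests of this kind go back to \cite{ACH}, and versions for identical resources and for two resources appear in \cite{CEK}. We prove the form that we need.

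\begin{lemma}\label{lem:test}
Let $a$ be a Nash equilibrium, let $c$ be a coalition, and put $x_i=|a_i\cap c|$.
\begin{itemize}
\item[(a)] Let $E\subseteq M$. Suppose that every high $i\notin E$ and every low $j\notin E$ satisfy
\begin{equation}\label{eq:test}
x_i\le x_j,\qquad\text{or}\qquad x_i=x_j+1\ \text{ and }\ \beta_i\ge\beta_j .
\end{equation}
Then $c$ has no profitable deviation that avoids $E$.
\item[(b)] Let $i$ be high and $j$ low. Suppose that $x_i\ge x_j+2$ and $\beta_i\le\beta_j$, or that $x_i\ge\max\{2,x_j+1\}$ and $\beta_i<\beta_j$. Then $c$ has a profitable deviation that involves only $i$ and $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that such a deviation exists. A resource whose load grows holds a member of $c$ afterwards, and no member may pay more than $\alpha$. So the load grows only on a set $J$ of low resources, by one on each. Let $I$ be the set of high resources whose load drops. The total load is constant, so there is an injection $\sigma:I\to J$.

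A member who pays $\alpha$ afterwards must have paid $\alpha$ before. High resources outside $I$ keep their number of members. Hence, using \eqref{eq:test} for the second inequality,
\[
\sum_{j\in J}(x_j+1)\le\sum_{i\in I}x_i\le\sum_{i\in I}(x_{\sigma(i)}+1).
\]
It follows that $\sigma$ is a bijection and $x_i=x_{\sigma(i)}+1$ for all $i\in I$. Thus each load in $I$ drops by exactly one, and no load outside $I\cup J$ changes. The total cost of the members therefore changes by $\sum_{i\in I}x_{\sigma(i)}(\beta_i-\beta_{\sigma(i)})$, which is non-negative by \eqref{eq:test}. But a profitable deviation lowers this total.

(b) Move the $x_j$ members on $j$ to $i$, and $x_j+1$ members from $i$ to $j$. The former now pay $\beta_i\le\beta_j$, and the latter still pay $\alpha$. If $x_i\ge x_j+2$, some member stays on $i$ and gains. Otherwise $x_j\ge1$ and $\beta_i<\beta_j$, so the members who move to $i$ gain.
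\end{proof}

\subsection{Existence and Non-Existence Results for General Resources}\label{sec:general}

This subsection proves our main result.

\begin{theorem}\label{thm:main}
A coalition structure is safe for the class of all RSGs if and only if it is co-laminar. That is, a domain that is closed under expansions guarantees a $C$-equilibrium in every RSG exactly when none of its structures has a fork.
\end{theorem}

We begin with existence. Agents choose in order of seniority, and each avoids its own superiors as far as it can. The algorithm does not decide in advance which resources will be high. Call a resource \emph{open} if one more agent can be placed on it without exceeding its quota, and without bringing more than $h$ type 1 resources to their quotas. For breaking ties only, set $\beta_i=0$ for $i\in T_2$.

\begin{algorithm}[h]
\caption{Equilibrium for a co-laminar structure}\label{alg}
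\begin{algorithmic}[1]
\For{each agent $v$, in an order in which ancestors precede descendants}
\State find the open resources that hold the fewest ancestors of $v$
\State assign $v$ to one of them with the largest $\beta_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Let $C$ be co-laminar, with a forest as in Theorem~\ref{thm:structures}. In every RSG, Algorithm~\ref{alg} returns a $C$-equilibrium.
\end{theorem}

\begin{proof}
We divide the proof into three parts.

\step{1} The output is a Nash equilibrium.

If no resource is open, then all type 2 resources and exactly $h$ type 1 resources are at their quotas, and every other resource is one short. By \eqref{eq:h}, all $n$ agents have then been placed. So the algorithm never gets stuck. At the end all quotas are respected and at most $h$ type 1 resources are at their quotas. By \eqref{eq:h} again, the loads are those of Theorem~\ref{thm:nash}.

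\step{2} Let $i$ be high and $j$ low in the output. Whenever an agent is assigned to $i$, resource $j$ is open.

Just before that assignment, $i$ is below its quota. Since $i$ is one of the $h$ type 1 resources that reach their quotas, fewer than $h$ have done so. The load of $j$ is at most $q_j-1$. Hence $j$ is open.

\step{3} Every $c\in C$ satisfies \eqref{eq:test}.

Let $i$ be high and $j$ low. We may assume that $x_i\ge1$. Let $v$ be the last member of $c$ assigned to $i$. The ancestors of $v$ are exactly the members of $c$ placed before $v$. So $x_i-1$ of them are on $i$, and at most $x_j$ are on $j$. By (2), $j$ was open when $v$ was placed, and therefore $x_i-1\le x_j$. If equality holds, then $i$ and $j$ were tied, and so $\beta_i\ge\beta_j$. Lemma~\ref{lem:test}(a) with $E=\emptyset$ completes the proof.
\end{proof}

Given the forest, the quotas and the values $\beta_i$, the algorithm takes $O(nm)$ steps. When the forest is a union of disjoint paths, we recover the theorem of \cite{ACH}.

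For the converse we show that a single fork destroys existence. The example below adapts Example~7 of \cite{CEK}, which uses the grand coalition and six disjoint coalitions. Parts (1) and (2) of the proof follow the argument given there. Part (3) is what makes two disjoint coalitions enough.

\begin{example}\label{ex:fork}
There are $117$ agents, divided into $c_1$ and $c_2$ with $|c_1|=58$ and $|c_2|=59$. The viable coalitions are $c_1$, $c_2$ and $N$. The resources are as follows.
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & number & cost at load $k\ge1$ & quota & $\beta$\\ \hline
big & 1 & $3k$ & 10 & 27\\
medium & 18 & $14+4k$ & 4 & 26\\
small & 18 & $15+5k$ & 3 & 25
\end{tabular}
\end{center}
The resources can hold $99$ agents at costs below $30$, and $136$ agents at costs up to $30$. Hence $\alpha=30$, every resource is of type 1, and $h=18$.\hfill$\diamond$
\end{example}

\begin{lemma}\label{lem:fork}
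In Example~\ref{ex:fork}, no Nash equilibrium is $\{c_1,c_2,N\}$-stable.
\end{lemma}

\begin{proof}
Suppose that a stable Nash equilibrium exists. It has $18$ high and $19$ low resources.

\step{1} The big resource is low.

Otherwise take two low resources $j,j'$. Move their $q_j+q_{j'}-2$ agents to the big resource, and fill $j$ and $j'$ to their quotas with $q_j+q_{j'}\le8$ agents who were on the big resource. The latter still pay $30$. The big resource now has load $8$ and cost $24$, so everyone on it gains. This is a profitable deviation for $N$.

\step{2} The number $s$ of high medium resources is at most $3$.

By (1), exactly $s$ small resources are low. If $s\ge4$, take three high medium resources and four low small ones, and make the following moves at once.
\begin{itemize}
\item[-] The $9$ agents on the big resource go to the medium resources, three to each. Their cost falls from $27$ to $26$.
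\item[-] The $12$ agents on the medium resources go to the small resources, three to each. Their cost stays at $30$.
\item[-] The $8$ agents on the small resources go to the big resource. Their cost falls from $25$ to $24$.
\end{itemize}
This is again a profitable deviation for $N$.

\step{3} We derive a contradiction.

There are $18-s$ high small resources and $18-s$ low medium resources, each with three agents. Fix a high small resource. One of $c_1,c_2$ has at least two members on it. Call that coalition $c$ and the other $c'$. By Lemma~\ref{lem:test}(b), $c$ has at least two members on every low medium resource, so $c'$ has at most one on each. By Lemma~\ref{lem:test}(b) again, $c'$ has at most one member on every high small resource. The other resources hold $9+4s+2s$ agents in total. Thus
\[
|c'|\le 2(18-s)+9+6s=45+4s\le57,
\]
whereas $|c'|\ge58$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
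Expansions of a co-laminar structure are co-laminar, so Theorem~\ref{thm:greedy} gives safety. If $C$ has a fork on $u,v$, take $58$ agents of type $u$, $59$ of type $v$, and no others. This expansion contains the three coalitions of Example~\ref{ex:fork}, so $C$ is not safe by Lemma~\ref{lem:fork}.
\end{proof}

A laminar structure has a fork exactly when one of its coalitions contains two disjoint ones. We thus learn how much of the conjecture of \cite{ACH} survives.

\begin{corollary}
A laminar structure is safe for all RSGs if and only if no viable coalition contains two disjoint viable coalitions.
\end{corollary}

\subsection{Existence and Non-Existence Results for Identical Resources}\label{sec:identical}

With identical resources, every resource is of type 1 and has quota $q=\lceil n/m\rceil$, and $h=n-m(q-1)$. By Lemma~\ref{lem:test}, a Nash equilibrium is $C$-stable outside $E$ if and only if
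\begin{equation}\label{eq:id}
|a_i\cap c|\le|a_j\cap c|+1\quad\text{for all $c\in C$, all high $i\notin E$ and all low $j\notin E$.}
\end{equation}
In particular, if $m$ divides $n$, then no resource is low and every Nash equilibrium is stable.

We first show that an odd cycle causes instability on a constant fraction of the resources.

\begin{theorem}\label{thm:odd}
Suppose that $C$ has an odd cycle of length $d$, and let $m$ be even. There is an expansion $C'$ such that, with $m$ identical resources, a Nash equilibrium can be $C'$-stable outside $E$ only if $|E|\ge m/(d(d-1))$. In particular, there is no $C'$-equilibrium.
\end{theorem}

\begin{proof}
Write $d=2s+1$ and $m=2w$. Take $w$ agents of each type on the cycle, and no others. A Nash equilibrium has $w$ high resources of load $s+1$ and $w$ low resources of load $s$.

Let $c$ be one of the $d$ coalitions of the cycle. It has $2w$ members. Let $D(c)$ be the number of them on high resources. If $c$ has at most one member on each high resource outside $E$, then $D(c)\le w+s|E|$. Otherwise, by \eqref{eq:id}, it has a member on each low resource outside $E$, and $D(c)\le 2w-(w-|E|)\le w+s|E|$. Every agent belongs to exactly two of the $d$ coalitions. Hence
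\[
(d+1)w=2(s+1)w=\sum_c D(c)\le d\,(w+s|E|),
\]
which gives $|E|\ge w/(ds)=m/(d(d-1))$.
\end{proof}

The positive results use two classical facts. Note that adding singletons or deleting coalitions preserves balancedness.

\begin{theorem}[due to Fulkerson et al.\ \cite{FHO}, and Berge and Las Vergnas \cite{BL}]\label{thm:classical}
Let $C$ be a balanced structure on $N$.
\begin{itemize}
\item[(a)] If $C$ contains all singletons and $b\in\mathbb Z_{\ge0}^C$, then the dual linear programs
\[
\max\Big\{\sum_{v}y_v: y\ge0,\ \sum_{v\in c}y_v\le b_c\ \ \forall c\Big\}
=\min\Big\{\sum_c b_c\lambda_c:\lambda\ge0,\ \sum_{c\ni v}\lambda_c\ge1\ \ \forall v\Big\}
\]
both have integer optimal solutions.
\item[(b)] The largest number of pairwise disjoint coalitions in $C$ equals the smallest size of a set of agents that meets every coalition in $C$.
\end{itemize}
\end{theorem}

For $p\in\mathbb R^N$ write $p(c)=\sum_{v\in c}p_v$. A \emph{rounding} of $p$ is an integer vector $y$ with $\lfloor p_v\rfloor\le y_v\le\lceil p_v\rceil$ for all $v$. We call a rounding $y$
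\begin{itemize}
\item[-] \emph{high} if $y(N)=\lceil p(N)\rceil$ and $y(c)\le\lceil p(c)\rceil$ for all $c\in C$;
\item[-] \emph{low} if $y(N)=\lfloor p(N)\rfloor$ and $y(c)\ge\lfloor p(c)\rfloor$ for all $c\in C$.
\end{itemize}

\begin{lemma}\label{lem:round}
If $C$ is balanced, then every $p\in\mathbb R^N$ has a high rounding and a low rounding.
\end{lemma}

\begin{proof}
After subtracting an integer vector we may assume that $0\le p_v<1$ for all $v$. Add the singletons to $C$ and put $b_c=\lceil p(c)\rceil$. Then $p$ is feasible for the maximization in Theorem~\ref{thm:classical}(a), so some feasible integer vector $y$ has $y(N)\ge\lceil p(N)\rceil$. Changing entries of $y$ from $1$ to $0$ until equality holds gives a high rounding. The negative of a high rounding of $-p$ is a low rounding of $p$.
\end{proof}

We can now fill the resources one at a time, in the manner of the decomposition argument of Baum and Trotter \cite{BT}.

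\begin{theorem}\label{thm:peel}
Let $C$ be a balanced structure on $n$ agents. With $m$ identical resources, a $C$-equilibrium exists whenever $n\equiv-1$, $0$ or $1\pmod m$.
\end{theorem}

\begin{proof}
We may assume that $m$ does not divide $n$. At each stage let $r$ be the number of resources not yet filled, let $R$ be the set of unassigned agents, and put $g_c=|R\cap c|$. Let $p$ equal $1/r$ on $R$ and $0$ elsewhere. While $r\ge2$, the next resource receives the subset of $R$ given by a rounding of $p$. The last resource receives all remaining agents.

\step{1} If $n\equiv-1$, we use high roundings. Then $|R|=rq-1$ throughout, so only the last resource is low. Since
\[
g_c-\lceil g_c/r\rceil\ge(r-1)\lfloor g_c/r\rfloor,
\]
the value $\lfloor g_c/r\rfloor$ never decreases. Each high resource receives at most the current value plus one member of $c$, and the low resource receives exactly the final value. So \eqref{eq:id} holds with $E=\emptyset$.

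\step{2} If $n\equiv1$, we use low roundings. Then $|R|=r(q-1)+1$ throughout, so only the last resource is high. Since
\[
g_c-\lfloor g_c/r\rfloor\le(r-1)\lceil g_c/r\rceil,
\]
the value $\lceil g_c/r\rceil$ never increases. Each low resource receives at least the current value minus one member of $c$, and the high resource receives exactly the final value. So \eqref{eq:id} holds again.
\end{proof}

The congruence is automatic for $m\le3$. Together with Theorem~\ref{thm:odd} for $m=2$, this gives the following.

\begin{corollary}\label{cor:twoidentical}
A coalition structure is safe for RSGs with two identical resources if and only if it is balanced. The same holds for RSGs with at most three identical resources.
\end{corollary}

For example, balls in a tree metric form a balanced structure \cite{Tamir}. So with at most three identical resources, a centralized equilibrium exists when distances are measured in a tree. In the plane this fails already for two \cite{CEK}.

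With more resources, many high resources must be compared with many low ones. We handle this by finding one vector $p$ whose roundings serve all of them. This vector need not be the average composition of a resource, and we obtain it from a fixed-point argument.

\begin{theorem}\label{thm:large}
Let $C$ be a balanced structure on $k$ types, let $C'$ be any expansion of $C$, and let the resources be identical.
\begin{itemize}
\item[(a)] Some Nash equilibrium is $C'$-stable outside a set of at most $k$ resources.
\item[(b)] There is a positive integer $K$, depending only on $k$, such that a $C'$-equilibrium exists whenever $m$ and the number of agents of each type are multiples of $K$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $V$ be the set of types and let $P\in\mathbb Z^V_{\ge0}$ give their populations, so that $P(V)=n$. We may assume that $m$ does not divide $n$. Put $\theta=h/m\in(0,1)$ and
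\[
\Delta=\{p\in\mathbb R^V_{\ge0}:p(V)=q-1+\theta\}.
\]
Then $P/m\in\Delta$. For $p\in\Delta$, let $\mathcal H(p)$ and $\mathcal L(p)$ be the sets of high and low roundings of $p$ with respect to $C$. They are non-empty by Lemma~\ref{lem:round}. Their elements are non-negative, with coordinate sums $q$ and $q-1$ respectively. Moreover,
\begin{equation}\label{eq:compatible}
y(c)\le z(c)+1\quad\text{for all }y\in\mathcal H(p),\ z\in\mathcal L(p),\ c\in C .
\end{equation}

\step{1} We construct a continuous map $F:\Delta\to\Delta$ such that $F(p)$ lies in the convex hull of $\mathcal H(p)\cup\mathcal L(p)$ for all $p$.

A sufficiently small perturbation of a real number cannot decrease its ceiling or increase its floor. So each $p$ has an open neighborhood in $\Delta$ all of whose points $p'$ satisfy $\mathcal H(p)\subseteq\mathcal H(p')$ and $\mathcal L(p)\subseteq\mathcal L(p')$. Cover $\Delta$ by finitely many such neighborhoods, belonging to points $p^1,\dots,p^t$. Let $\rho_1,\dots,\rho_t$ be a continuous partition of unity subordinate to this cover. Choose $y^s\in\mathcal H(p^s)$ and $z^s\in\mathcal L(p^s)$. The required map is
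\[
F(p)=\sum_{s=1}^t\rho_s(p)\,\big(\theta y^s+(1-\theta)z^s\big).
\]

\step{2} There is $p\in\Delta$ with $F(p)=P/m$.

If $p_v=0$, then every rounding of $p$ vanishes at $v$, and so $F_v(p)=0$. Consider the closed sets $X_v=\{p\in\Delta:F_v(p)\ge P_v/m\}$. If $p$ is supported on $W\subseteq V$, then $\sum_{v\in W}F_v(p)=n/m\ge P(W)/m$, so $p\in X_v$ for some $v\in W$. By the Knaster--Kuratowski--Mazurkiewicz lemma, some $p$ lies in every $X_v$. Since $F(p)$ and $P/m$ have the same coordinate sum, they are equal.

\step{3} We turn this into an allocation.

By (1) and (2), there are weights $w_y\ge0$, for $y\in\mathcal H(p)\cup\mathcal L(p)$, such that
\begin{equation}\label{eq:weights}
\sum_y w_y\,y=P,\qquad\sum_y w_y=m .
\end{equation}
Summing the coordinates shows that every solution puts total weight $h$ on $\mathcal H(p)$ and $m-h$ on $\mathcal L(p)$. Choose a basic feasible solution. It has at most $k+1$ positive weights.

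For each $y$, fill $\lfloor w_y\rfloor$ resources with $y_v$ agents of each type $v$. Let $E$ be the set of remaining resources. Its size is the sum of at most $k+1$ fractional parts, so $|E|\le k$. We have used at most $h$ resources of load $q$ and at most $m-h$ of load $q-1$. Hence the remaining agents can be placed on $E$ so as to complete a Nash equilibrium. By \eqref{eq:compatible}, condition \eqref{eq:id} holds. This proves (a).

For (b), subtract $\lfloor p_v\rfloor$ times the last equation in \eqref{eq:weights} from the equation for each type $v$. The resulting system has coefficients in $\{0,1\}$ and an integer right-hand side. By Cramer's rule, a basic solution has a common denominator of at most $(k+1)!$. Let $K$ be the least common multiple of $1,\dots,(k+1)!$. If $K$ divides $m$ and every $P_v$, solve \eqref{eq:weights} for $P/K$ and $m/K$, and multiply the weights by $K$. They become integers, so $E$ is empty.
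\end{proof}

By Theorems~\ref{thm:odd} and~\ref{thm:large}, the number of exceptional resources stays bounded over all expansions and all $m$ if and only if $C$ is balanced. We have not been able to remove the exceptions for all balanced structures. The next theorem, proved in Appendix~B, removes them for a domain that includes all contiguous structures.

\begin{theorem}\label{thm:tree}
Every tree-contiguous structure is safe for RSGs with any number of identical resources.
\end{theorem}

\subsection{Existence and Non-Existence Results for Two Resources}\label{sec:two}

When the two resources differ, one further obstruction appears. The following lemma, proved in Appendix~C, shows that it is the only one.

\begin{lemma}\label{lem:pairs}
Let $C$ be balanced and conflict-free, and suppose that $C$ includes a partition of its agent set into $\nu\ge1$ pairs. Then there is a set $Y$ of $\nu$ agents such that $|Y\cap c|\le\max\{1,\lfloor|c|/2\rfloor\}$ for all $c\in C$.
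\end{lemma}

\begin{theorem}\label{thm:two}
A coalition structure is safe for RSGs with two resources if and only if it is balanced and conflict-free.
\end{theorem}

\begin{proof}
We prove the two directions separately.

\step{1} The conditions are necessary.

Balancedness is necessary by Theorem~\ref{thm:odd}. Suppose that some expansion, with $2\nu$ agents, is a parity conflict. Let $f_1(k)=k/\nu$ and $f_2(k)=k/(\nu+1)$. Then $\alpha=1$ and $\beta_1<\beta_2$, and a Nash equilibrium has loads $(\nu-1,\nu+1)$ or $(\nu,\nu)$.

In the first case, one of the $\nu$ pairs lies entirely on resource $2$. One of its members can move to resource $1$ at no loss, and the other then gains. In the second case, resource $1$ is high. The loads are equal and the second partition has a part of odd size, so some part has $x_1>x_2$. That part has at least two members, so $x_1\ge2$. It has a profitable deviation by Lemma~\ref{lem:test}(b).

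\step{2} The conditions are sufficient.

Both conditions pass to expansions, so it is enough to find a $C$-equilibrium for $C$ itself. If no resource is low at a Nash equilibrium, we are done by Lemma~\ref{lem:test}(a). Otherwise both resources are of type 1 and $n=q_1+q_2-1$. The Nash equilibria are then the allocations with loads $(q_1,q_2-1)$ or $(q_1-1,q_2)$.

Suppose first that $\beta_1=\beta_2$, with $q_1\le q_2$, so that $q_1\le\lceil n/2\rceil$. A high rounding of the constant vector $1/2$ gives $\lceil n/2\rceil$ agents, at most $\lceil|c|/2\rceil$ of which lie in each $c\in C$. Put $q_1$ of them on resource $1$ and all other agents on resource $2$. Then $x_1\le x_2+1$ for every $c\in C$, and Lemma~\ref{lem:test}(a) applies.

Now suppose, without loss of generality, that $\beta_1<\beta_2$. Only coalitions with at least two members matter at a Nash equilibrium, so discard the others. Let $\nu$ be the largest number of pairwise disjoint coalitions that remain.

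If $q_1>\nu$, then by Theorem~\ref{thm:classical}(b) some set of $q_1-1$ agents meets every coalition. Put this set on resource $1$ and all other agents on resource $2$. A profitable deviation must respect the quotas. It must also change the loads, since otherwise the total cost of the members is unchanged. So it leads to the costs $\alpha$ and $\beta_2$. Both exceed $\beta_1$, which some member pays at present. Hence there is no profitable deviation.

If $q_1\le\nu$, choose two agents from each of $\nu$ disjoint coalitions, and apply Lemma~\ref{lem:pairs} to the restriction of $C$ to these $2\nu$ agents. The resulting set $Y$ has at most $\lfloor|c|/2\rfloor$ agents in each remaining coalition $c$ of the original structure. Put $q_1$ agents of $Y$ on resource $1$ and all other agents on resource $2$. Then resource $1$ is high and $x_1\le x_2$ for every such $c$, so Lemma~\ref{lem:test}(a) applies.
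\end{proof}

Theorem~\ref{thm:two} explains both two-resource results of \cite{CEK}. A laminar structure has no odd cycle, because consecutive coalitions of a cycle cross. It is also conflict-free: its expansions are laminar, and if one of them includes a partition into pairs, then each of its coalitions of size at least two is a union of these pairs. The contiguous counterexample of \cite{CEK} is the parity conflict formed by $\{1,2\},\{3,4\},\{5,6\}$ and $\{1,2,3\},\{4,5,6\}$.

\begin{thebibliography}{99}

\bibitem{ACH} Anshelevich, Elliot, Bugra Caskurlu, and Ameya Hate. ``Partition equilibrium always exists in resource selection games.'' \emph{Theory of Computing Systems} 53.1 (2013): 73--85.

\bibitem{BT} Baum, Stephen, and Leslie E. Trotter. ``Integer rounding and polyhedral decomposition for totally unimodular systems.'' \emph{Optimization and Operations Research}. Springer, 1978. 15--23.

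\bibitem{Berge} Berge, Claude. ``Balanced matrices.'' \emph{Mathematical Programming} 2 (1972): 19--31.

\bibitem{BL} Berge, Claude, and Michel Las Vergnas. ``Sur un th\'eor\`eme du type K\"onig pour hypergraphes.'' \emph{Annals of the New York Academy of Sciences} 175 (1970): 32--40.

\bibitem{BGV} Boros, Endre, Vladimir Gurvich, and Alexander Vasin. ``Stable families of coalitions and normal hypergraphs.'' \emph{Mathematical Social Sciences} 34 (1997): 107--123.

\bibitem{CEK} Caskurlu, Bugra, Ozgun Ekici, and Fatih Erdem Kizilkaya. ``On existence of equilibrium under social coalition structures.'' arXiv:1910.04648 (2019).

\bibitem{CEK2} Caskurlu, Bugra, Ozgun Ekici, and Fatih Erdem Kizilkaya. ``On efficient computation of equilibrium under social coalition structures.'' \emph{Turkish Journal of Electrical Engineering and Computer Sciences} 28.3 (2020): 1686--1698.

\bibitem{CEK3} Caskurlu, Bugra, Ozgun Ekici, and Fatih Erdem Kizilkaya. ``On singleton congestion games with resilience against collusion.'' arXiv:2011.01791 (2020).

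\bibitem{FT} Feldman, Michal, and Moshe Tennenholtz. ``Structured coalitions in resource selection games.'' \emph{ACM Transactions on Intelligent Systems and Technology} 1.1 (2010): 4.

\bibitem{FHO} Fulkerson, Delbert R., Alan J. Hoffman, and Rosa Oppenheim. ``On balanced matrices.'' \emph{Mathematical Programming Study} 1 (1974): 120--132.

\bibitem{HPPSV} Hoefer, Martin, Michal Penn, Maria Polukarov, Alexander Skopalik, and Berthold V\"ocking. ``Considerate equilibrium.'' \emph{IJCAI}, 2011.

\bibitem{KW} Kaneko, Mamoru, and Myrna H. Wooders. ``Cores of partitioning games.'' \emph{Mathematical Social Sciences} 3 (1982): 313--327. (The replication step in Theorem~\ref{thm:large}(b) follows their treatment of replica games.)

\bibitem{Tamir} Tamir, Arie. ``A class of balanced matrices arising from location problems.'' \emph{SIAM Journal on Algebraic and Discrete Methods} 4 (1983): 363--370.

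\end{thebibliography}

\appendix
\section*{Appendix A}

\begin{proof}[Proof of Theorem~\ref{thm:structures}]
We prove the two statements in turn.

\step{1} Closure under expansions.

The agents of a fork or of an odd cycle belong to pairwise different sets of coalitions. In an expansion they therefore have distinct types, and these types form a fork or an odd cycle in $C$. Conflict-freeness is preserved because an expansion of an expansion is an expansion. For a tree-contiguous structure, contract each arc whose type has no agents, and replace every other arc by a directed path with one arc for each agent of its type.

\step{2} The forest.

Let $C$ be co-laminar. Order the agents by non-increasing $|C(u)|$. Call $u$ a \emph{superior} of $v$ if $u$ precedes $v$ and they share a coalition. In that case $C(u)$ and $C(v)$ are nested, so $C(v)\subseteq C(u)$. Hence, for every viable coalition $c$ containing $v$, the superiors of $v$ are exactly the members of $c$ that precede $v$. Let the parent of $v$ be its last superior, if it has one. Then each viable coalition, listed in order, is a path that starts at a root.

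Conversely, suppose that such a forest exists. If two agents share a viable coalition, then one is an ancestor of the other, and so belongs to every viable coalition that contains the other. Thus there is no fork.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Theorem~\ref{thm:structures}, it is enough to find a $C$-equilibrium for a tree-contiguous $C$. We extend the round-robin assignment that \cite{CEK} uses on a line.

Say that resource $i$ \emph{owns} the integers congruent to $i$ modulo $m$. A resource is \emph{active} until it has received $q$ agents. We grow a connected subtree one arc at a time, starting from any node, and give each of its nodes $x$ a label $\pi(x)\in\mathbb Z+\frac12$. The first label is arbitrary. A new arc $x\to y$ is handled as follows.
\begin{itemize}
\item[-] If $x$ is in the subtree, let $s$ be the smallest integer above $\pi(x)$ with an active owner. Assign the arc to that owner and set $\pi(y)=s+\frac12$.
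\item[-] If $y$ is in the subtree, let $s$ be the largest integer below $\pi(y)$ with an active owner. Assign the arc to that owner and set $\pi(x)=s-\frac12$.
\end{itemize}
Since $n=m(q-1)+h$, at some point $h$ resources have $q$ agents. We then stop, and use any remaining agents to bring the other resources up to load $q-1$. The result is a Nash equilibrium.

Let $i$ be high, let $j$ be low, and let $c\in C$. Consider the moment just after $i$ receives its last agent. Both $i$ and $j$ were active at every assignment so far. So for each assigned arc $x\to y$, the interval $(\pi(x),\pi(y))$ contains one integer owned by $i$ if the arc is on $i$, and none otherwise. The same holds for $j$.

The assigned part of $c$ is the intersection of a directed path with a subtree, so it is empty or a directed path. Its intervals join into a single interval, in which the numbers of integers owned by $i$ and by $j$ differ by at most one. Hence $|a_i\cap c|\le|a_j\cap c|+1$ at this moment. Afterwards $a_i$ is unchanged and $a_j$ can only grow, so \eqref{eq:id} holds with $E=\emptyset$.
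\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
We use induction on $\nu$, the case $\nu=1$ being trivial. Throughout, a \emph{pair} is one of the $\nu$ given pairs. Put $b_c=\max\{1,\lfloor|c|/2\rfloor\}$, and call a set $Y$ \emph{feasible} if $|Y\cap c|\le b_c$ for all $c\in C$. A feasible set has at most one agent in each pair. Let $\nu\ge2$, and suppose that no feasible set has size $\nu$.

\step{1} We find a tight cover.

For each pair $e$, apply the inductive hypothesis to the restriction of $C$ to $N\setminus e$. Restriction does not increase any $b_c$. So we obtain a feasible set $Y_e$ with no agent of $e$ and exactly one agent of every other pair.

Apply Theorem~\ref{thm:classical}(a) to $C$ together with the singletons. It gives a family $\mathcal K$ of viable coalitions and singletons that covers $N$ and satisfies $\sum_{c\in\mathcal K}b_c\le\nu-1$. For each pair $e$,
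\[
\nu-1=|Y_e|\le\sum_{c\in\mathcal K}|Y_e\cap c|\le\sum_{c\in\mathcal K}b_c\le\nu-1,
\]
so equality holds throughout. Call an agent \emph{private} if it lies in exactly one set of $\mathcal K$. Then every agent of $Y_e$ is private, and $|Y_e\cap c|=b_c\ge1$ for every $c\in\mathcal K$. In particular, every set of $\mathcal K$ contains a private agent. Also, $\mathcal K$ has no singleton $\{u\}$, because $u\notin Y_e$ for the pair $e$ that contains $u$.

\step{2} Let $G$ be the multigraph with vertex set $\mathcal K$ in which each pair of two private agents joins the sets that contain them. We show that $G$ is connected.

Say that a private agent lies in the component of its set. Let $e\ne e'$ be pairs. The symmetric difference $D$ of $Y_e$ and $Y_{e'}$ consists of one agent $u\in e$, one agent $u'\in e'$, and some whole pairs. All these agents are private. Since $|Y_e\cap c|=|Y_{e'}\cap c|$, each $c\in\mathcal K$ contains an even number of agents of $D$, and hence so does each component. A whole pair contributes $0$ or $2$ agents to a component. So $u$ and $u'$ lie in the same component.

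The other agent of $e$ or of $e'$, if private, lies in that component too. As $e$ and $e'$ were arbitrary, all private agents lie in one component. Every set of $\mathcal K$ contains a private agent, so $G$ is connected.

\step{3} We show that $\mathcal K$ is a partition of $N$.

Suppose that an agent $v$ lies in two sets of $\mathcal K$. Among the paths in $G$ that join two different sets containing $v$, take a shortest one, say
\[
c_0,\ e_1,\ c_1,\ \dots,\ e_t,\ c_t\qquad(t\ge1),
\]
where the $c_s$ are sets of $\mathcal K$ and the $e_s$ are pairs. Then $v$ lies in $c_0$ and $c_t$, and in none of the other $c_s$. The $2t$ agents of $e_1,\dots,e_t$ are private, so they differ from $v$ and each lies in exactly one $c_s$. These agents and $v$, together with the $2t+1$ displayed coalitions, form an odd cycle. This contradicts balancedness.

\medskip
Thus $\mathcal K$ partitions $N$ into viable coalitions of size at least two, and
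\[
\sum_{c\in\mathcal K}\lfloor|c|/2\rfloor=\nu-1<|N|/2 .
\]
Some part therefore has odd size. So $C$ is a parity conflict, contrary to our assumption.
\end{proof}

\end{document}
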